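\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Envy}{\mathsf{Envy}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\huge Nearly Matching Bounds for Online Envy Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study envy in the online allocation of $T$ indivisible items to $n$ agents whose values are chosen by an adaptive adversary. The minimax envy is known to be $O(\sqrt{T\log n/n})$, the rate of uniformly random allocation, and $\Omega((T/n)^{r/2})$ for every $r<1$~\citep{benade2018}. We improve both bounds. For large $n$ and $T\ge n\log^6n$, we show that the minimax envy is
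\[
\sqrt{T\log n/n}\,\big/\,(\log\log n)^{\Theta(1)} .
\]
Thus random allocation is not optimal, but it loses only a power of $\log\log n$. We place that power between $1/8$ and $9$ and leave its exact value open. The lower bound carries the residual-dependent adversary of~\citet{ji2026} from calibration to fair division, and runs it for almost $\log n$ phases whose gains add up. The upper bound comes from an explicit rule that compares each agent's current value with her past values.
\end{abstract}

\section{Introduction}
We study the online fair division problem of~\citet{benade2018}. There are $n$ agents, and $T$ items arrive one by one. In round $t$, an adversary who has seen all earlier decisions announces the value $v_t(i)\in[0,1]$ of the new item to each agent $i$. An allocator then gives the item irrevocably to one agent $j_t$. The model describes, for instance, a food bank that must pass on each donation as it arrives~\citep{aleksandrov2015}.

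Fairness is measured by \emph{envy}. Agent $i$ envies agent $k$ by the amount
\begin{align}\label{eq:envy}
E_t(i,k)=\sum_{s=1}^t v_s(i)\big(\ind\{j_s=k\}-\ind\{j_s=i\}\big),
\end{align}
and the allocator wants the largest entry of $E_T$ to be small. If recipients are drawn uniformly at random, each entry fluctuates by $O(\sqrt{T/n})$, and maximizing over pairs costs a further factor $\sqrt{\log n}$. \citet{benade2018} attained this rate deterministically and proved a lower bound of $\Omega((T/n)^{r/2})$ for every $r<1$.

These bounds identify the exponent of $T$, but they do not say whether the allocator can gain anything by looking at the values. She has a good deal of control, since she can repair a deficit by steering later items to the agent who suffers it. An adversary must make all $n$ possible recipients equally unattractive, and this uses up essentially all of his $n$ degrees of freedom. It is therefore unclear whether he can also exploit the large number of pairs. We ask:
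\begin{center}
\emph{Is the $\sqrt{T\log n/n}$ envy of random allocation unavoidable?}
\end{center}

We show that it can be avoided, but only just. For large $n$ and $T\ge n\log^6n$, the minimax envy $V(n,T)$ satisfies
\begin{align}\label{eq:main}
\frac{\sqrt{T\log n/n}}{(\log\log n)^{9}}\ \lesssim\ V(n,T)\ \lesssim\ \frac{\sqrt{T\log n/n}}{(\log\log n)^{1/8}} .
\end{align}
Our starting point is an idea that \citet{ji2026} introduced for smooth calibration. Their adversary feeds the forecaster's residual back into the outcome mean, so that every correction is charged to a second test, and freezes the residual once it is large. We feed the agents' surpluses back into their values. One application forces envy $\sqrt{T/n}/16$. The main work is to repeat the argument almost $\log n$ times, on a test that is refined after each repetition and keeps what it has already collected. This requires the ratios between agents' values to keep changing, and our upper bound shows that the allocator can charge for such changes. Table~\ref{tab:rates} lists the old and new bounds.

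\paragraph{Notation.}
Logarithms are natural unless a base is shown, $[n]=\{1,\dots,n\}$, and $m=T/n$ throughout. The symbols $\lesssim$, $\gtrsim$, $O$, $\Omega$ and $\Theta$ hide absolute constants, except that the bound quoted for $r<1$ may depend on $r$. ``Large $n$'' means that $n$ exceeds an absolute constant. The Euclidean norm is $|\cdot|$. For functions on a probability space, $\ip fg=\EE[fg]$.

\section{Related Work}

\paragraph{Online Envy and Discrepancy.}
The bounds of~\citet{benade2018}, which also appear in~\citet{benade2024}, are the best that we know for envy against adaptive adversaries. Much smaller envy is possible for stochastic values~\citep{bansal2020} and against oblivious adversaries~\citep{halpern2025}. These results use the connection with online vector balancing, whose adaptive version goes back to~\citet{spencer1977}; see \citet{barany2025} and \citet{guillen2026} for recent work. Square-root growth in the horizon is familiar from that game and, as we recall it, from work on perpetual proportionality~\citep{kahana2026}. We therefore regard our $\sqrt{T/n}$ bound as a warm-up, and~\eqref{eq:main} as the contribution.

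\paragraph{Adversary Design and Other Tools.}
\citet{qiao2024} observed that a forecaster can cheaply cancel the fluctuations of fair coins. The remedy of~\citet{ji2026} combines feedback, a quadratic potential and freezing, and both of our adversaries use all three. Cancelling a first-order term with a stationary distribution is standard for internal regret~\citep{hart2000,blum2007}, although here it is the adversary who does so. Our kernel is built from the classical Cauchy--Toeplitz matrix~\citep{bottcher1999}. The link between successive Galerkin solutions and the growth of triangular factors, which suggested this choice, appears in~\citet{feischl2022}. Our allocation rule contains a scalar version of the self-balancing walk of~\citet{alweiss2021}. Its use of Hilbert's inequality follows the classical analysis of triangular truncation~\citep{kwapien1970}.

\begin{table}[t]
\centering
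\caption{Bounds on the minimax envy against adaptive adversaries, with $m=T/n$.}
\label{tab:rates}
\vspace{1ex}
\begin{tabular}{llll}
\toprule
Type & Reference & Bound & Range\\
\midrule
Upper Bound & \citet{benade2018} & $O(\sqrt{m\log n})$ & $m\ge\log n$\\
 & Theorem~\ref{thm:upper} & $O\big(\sqrt{m\log n}/(\log\log n)^{1/8}\big)$ & large $n$, $m\ge\log^6n$\\
\midrule
Lower Bound & \citet{benade2018} & $\Omega(m^{r/2})$ & fixed $r<1$\\
 & Theorem~\ref{thm:single} & $\sqrt m/16$ & $n\ge2$, $T\ge1$\\
 & Theorem~\ref{thm:multi} & $\Omega\big(\sqrt{m\log n}/(\log\log n)^{9}\big)$ & large $n$, $m\ge\log^6n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
Fix $n\ge2$ and $T\ge1$, both known to the players. In round $t$ the adversary chooses $v_t\in[0,1]^n$ as a function of the history. The allocator sees $v_t$ and chooses $j_t\in[n]$, possibly at random.

\begin{definition}[Minimax envy]
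With $E_t$ as in~\eqref{eq:envy}, let $\Envy_t=\max_{i,k}E_t(i,k)$. The minimax envy is
\[
V(n,T)=\inf_{\mathcal A}\sup_{\mathcal B}\EE_{\mathcal A,\mathcal B}[\Envy_T],
\]
where $\mathcal A$ ranges over allocators and $\mathcal B$ over adaptive adversaries.
\end{definition}

\begin{remark}[Two reductions]\label{rmk:reductions}
The game has perfect information, so backward induction gives
\[
V(n,T)=\max_{v_1}\min_{j_1}\cdots\max_{v_T}\min_{j_T}\Envy_T .
\]
Hence $V(n,T)\le B$ if some allocator achieves $\Envy_T\le B$ with positive probability against every deterministic adversary. Also, an item of value zero to everyone changes no envy. So $V(n,T)$ is nondecreasing in $T$, and for a lower bound it suffices to force large envy at some time $t\le T$.
\end{remark}

\section{Adversaries and Lower Bounds}
Section~\ref{sec:single} gives the basic feedback adversary. Section~\ref{sec:multi} turns it into a step that can be repeated.

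\subsection{Single-Phase Adversary}\label{sec:single}
Let $S_t(i)=\sum_{s\le t}(\ind\{j_s=i\}-1/n)$ be the surplus of agent $i$, counted in items. Set $r=\sqrt m/2$ and $\lambda=1/(4r)$.

\paragraph{Charging for Compensation.}
While every surplus is smaller than $r$ in absolute value, the adversary announces
\begin{align}\label{eq:feedback}
v_t(i)=\frac12+\lambda S_{t-1}(i).
\end{align}
An agent who is behind now values the item less than the average agent does, so giving it to her raises the average envy. Indeed, $A_t=n^{-2}\sum_{i,k}E_t(i,k)$ has increment $-\lambda S_{t-1}(j_t)/n$, while $|S_t|^2$ has increment $2S_{t-1}(j_t)+1-1/n$. The allocator's choices cancel in the combination
\begin{align}\label{eq:identity}
A_t+\frac{\lambda}{2n}|S_t|^2=\frac{\lambda t}{2n}\Big(1-\frac1n\Big).
\end{align}
This is a pathwise, $n$-agent form of the identity of~\citet{ji2026}, with average envy in the role of their affine test.

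\paragraph{Freezing a Large Surplus.}
If some surplus reaches $\pm r$, then a row or column of $E_t$ already has average $\Omega(r)$. The adversary preserves it by presenting worthless items.

\subsubsection{Lower Bounds under the Single-Phase Adversary}
The resulting bound is proved in Appendix~\ref{app:single}.

\begin{theorem}[Single-phase lower bound]\label{thm:single}
For all $n\ge2$ and $T\ge1$, we have $V(n,T)\ge\frac1{16}\sqrt{T/n}$.
\end{theorem}

\subsection{Multi-Phase Adversary}\label{sec:multi}
To profit from the number of pairs, we replace average envy by a weighted average whose weights become more concentrated from phase to phase. Let $n$ be large, and put
\begin{gather*}
d=2\Big\lfloor\frac{\log n}{40\log\log\log n}\Big\rfloor,\qquad L=\log d,\qquad \gamma=L^{-2},\qquad q=2\lceil L^{17}\rceil,\qquad \zeta=\frac{\gamma}{20\sqrt{2\log q}},\\
N=q^d\Big\lfloor\frac{n}{2q^d}\Big\rfloor,\qquad \mu=\Big\lfloor\frac m{3d}\Big\rfloor,\qquad \eta=\frac{\gamma\zeta}2,\qquad \kappa=\frac{\sqrt\mu}\gamma,\qquad B=\frac{d\gamma\zeta^3\sqrt\mu}{14000}.
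\end{gather*}
For large $n$ we have $2q^d\le n$, so $N>0$. Choose disjoint groups $G_0,G_1$ of $N$ \emph{active} agents each. The remaining agents are \emph{idle} and value every item at zero. For an active agent $j$, let $O(j)$ be the group that does not contain $j$.

\paragraph{Labelling the Agents.}
Give $\RR^d$ the standard Gaussian measure, and cut $\RR$ into $q$ intervals of equal Gaussian measure. A \emph{level-$s$ cell} specifies the interval of each of the first $s$ coordinates. Let $P_s$ denote conditional expectation given the level-$s$ cell.

A \emph{level-$s$ profile} $f$ assigns to each active agent $j$ a probability density $f_j$ that is constant on level-$s$ cells, subject to $N^{-1}\sum_{j\in G_a}f_j=1$ for $a=0,1$. The profile is \emph{integral} if every $f_j$ is the normalized indicator of one cell. In that case each cell contains $N/q^s$ agents of each group.

\paragraph{A Weighted Test.}
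Let $\beta=1/2-1/L$, and define $d\times d$ matrices by
\begin{align}\label{eq:matrix}
M_{ab}=\frac{\sin\pi\beta}{\pi(\beta-a+b)},\qquad \Gamma=\frac{I-\cos(\pi\beta)M}{1-\gamma}.
\end{align}
We check in Lemma~\ref{lem:matrix} that $\|\Gamma\|\le1$. Hence there are jointly Gaussian standard vectors $\omega,\omega'$ with $\EE[\omega'\mid\omega]=\Gamma\omega$. Define $K$ by $(Kg)(\omega')=\EE[g(\omega)\mid\omega']$. This operator is positive, fixes constants and preserves means. Put $\phi(\omega)=1+\frac12\operatorname{sign}(\sum_a\omega_a)$. For a profile $f$ and a matrix $E$, define
\begin{align}\label{eq:score}
W_f(i,k)=\gamma\ip\phi{f_k}+(1-\gamma)\ip{Kf_i}{f_k},\qquad
Z(f,E)=\frac1{2N^2}\sum_{i\text{ active}}\ \sum_{k\in O(i)}W_f(i,k)E(i,k).
\end{align}
We have $W_f\ge\gamma/2$ and $\sum_{k\in O(i)}W_f(i,k)=N$. So the \emph{score} $Z(f,E_t)$ is an average of entries of $E_t$, and is at most $\Envy_t$. It is affine in the densities of either group when those of the other group are fixed.

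\paragraph{Neutralizing the Allocator.}
Given $f$, let $y^f$ solve the linear system
\begin{align}\label{eq:stationary}
y^f(j)=\ip{w^f_j}{f_j},\qquad w_j^f=\gamma\phi+(1-\gamma)K\Big(\frac1N\sum_{i\in O(j)}y^f(i)f_i\Big).
\end{align}
If the active agents have values $\frac23y^f$, then no choice of recipient changes $Z(f,E)$ (Lemma~\ref{lem:stationary}). After seeing the recipient $j$, the adversary can gain by tilting $f_j$ toward the region where $w_j^f$ is large.

\paragraph{Choosing the Tilt.}
Let $w_s$ be the bounded solution of $w_s=\gamma\phi+(1-\gamma)KP_sw_s$. By contraction it is unique and takes values in $[1/2,3/2]$. Let $\bar\omega_a$ be the mean of $\omega_a$ given its interval, and put $\chi_s=\bar\omega_{s+1}/\sqrt{2\log q}$. The \emph{slope} of a level-$s$ cell $c$ is $\EE[\chi_sw_s\mid c]$. Call $c$ \emph{good} if its slope is at least $\zeta/2$.

Given an integral level-$s$ profile $f$ with $s<d$, pair up the agents who share both a group and a good cell. This is possible because $N/q^s$ is even. Give each pair $p=(j,j')$ a variable $x_p\in[-\eta,\eta]$, and set
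\[
f_j^x=f_j(1+x_p\chi_s),\qquad f_{j'}^x=f_{j'}(1-x_p\chi_s).
\]
Unpaired agents keep their densities. Since $|\chi_s|\le1$ and $P_s\chi_s=0$ (Lemma~\ref{lem:slope}), $f^x$ is a level-$(s+1)$ profile. The adversary selects $x$ by maximizing
\[
\Phi(x,E)=Z(f^x,E)-\frac\kappa N\sum_px_p^2 .
\]
The maximizer plays the role of $\lambda S$ in~\eqref{eq:feedback}. Algorithm~\ref{alg:adv} gives the full strategy.

\begin{algorithm}[t]
\caption{Multi-Phase Adversary}\label{alg:adv}
\begin{algorithmic}[1]
\STATE Throughout, $E$ is the current envy matrix. If its maximum reaches $B$, present only worthless items from then on.
\STATE Let $f$ be any integral level-$d/2$ profile.
\FOR{$s=d/2,\dots,d-1$}
\STATE Form the pairs, all unfrozen, and call \textsc{Update}.
\WHILE{fewer than $\zeta N/4$ pairs are frozen, and the active agents have received fewer than $2N\mu$ items in this phase}
\STATE Present an item with values $\frac23y^{f^x}$, observe its recipient, and call \textsc{Update}.
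\ENDWHILE
\STATE Replace $f$ by an integral level-$(s+1)$ profile of maximum score.
\ENDFOR
\STATE \textbf{Subroutine} \textsc{Update}: let $x$ maximize $\Phi(\cdot,E)$ with the frozen coordinates held fixed, then freeze every pair with $|x_p|\ge\eta/2$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Lower Bounds under the Multi-Phase Adversary}
Our main lower bound is proved in Appendix~\ref{app:multi}.

\begin{theorem}[Multi-phase lower bound]\label{thm:multi}
For large $n$ and $T\ge n\log^6n$, Algorithm~\ref{alg:adv} forces $\Envy_T\ge B$ for every sequence of recipients. Consequently,
\[
V(n,T)\gtrsim\frac{\sqrt{T\log n/n}}{(\log\log n)^9}.
\]
\end{theorem}

\paragraph{Proof Overview.}
The maximum of $\Phi$ never decreases within a phase, and it grows whenever a member of an unfrozen pair receives an item. If many pairs freeze, the quadratic penalty is large, and the score exceeds $\Phi$ by that amount. If few freeze, the unfrozen pairs must receive many items, since otherwise their members become envious. Either way the score rises by about $\sqrt{m/d}$, up to powers of $L$. The $d/2$ phases together give about $\sqrt{md}$.

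The delicate point is that the slopes must not vanish as $s$ grows. Their averages are approximately proportional to the residuals of successive truncations of one linear system. For the matrix~\eqref{eq:matrix} these residuals can be computed exactly, and they are of order $\gamma s^\beta/\sqrt d$. This remains of order $\gamma$ throughout $d/2\le s<d$.

\section{Allocation Rule and Upper Bound}\label{sec:upper}
We now show that some loss in Theorem~\ref{thm:multi} is necessary. Our rule perturbs the uniform distribution in two ways. Its parameters are
\[
\ell=\log n,\quad J=\Big\lfloor\frac{\log_2\ell}4\Big\rfloor,\quad \tau=J^{-1/4},\quad \epsilon=(1+\log T)^{-2},\quad \theta=\frac\ell m,\quad \alpha=96\sqrt{\frac{\tau\ell}m}.
\]
For $z\in[0,1]$, write $\tilde z=\max\{z,\epsilon\}$.

\paragraph{Controlling Each Agent's Own Residual.}
A feedback term keeps the fluctuation $\xi_t(k)$ of agent $k$'s bundle, measured in her own values, within $O(\sqrt m)$. This also controls agent $i$'s view of that bundle whenever the values of $i$ are nearly proportional to those of $k$ over long blocks of time.

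\paragraph{Charging for Changing Ratios.}
To handle the other pairs, define for $X\in[0,1]^T$
\begin{align}\label{eq:H}
H_t(X)=\frac2{\tilde X_t}+\sum_{s<t}\frac1{t-s}\sqrt{\frac{\tilde X_s}{\tilde X_t}}\ \in\ [0,3/\epsilon].
\end{align}
We lower each agent's probability in proportion to $H_t$ of her value sequence. The rule thus favors agents who value the present item more than they valued earlier ones. It is stated in Algorithm~\ref{alg:rule} and analyzed in Appendix~\ref{app:upper}.

\begin{algorithm}[t]
\caption{History-Weighted Allocation}\label{alg:rule}
\begin{algorithmic}[1]
\STATE Set $\xi_0(j)=0$ for all $j$.
\FOR{$t=1,\dots,T$}
\STATE Observe $v_t$. Set $b_t(j)=\theta v_t(j)\xi_{t-1}(j)\ind\{|\xi_{t-1}(j)|\le7\sqrt m\}$.
\STATE Set $\delta_t(j)=b_t(j)+\alpha H_t(v_\cdot(j))$, and let $\bar\delta_t$ be its average over $j$.
\STATE Draw $j_t$ from $p_t(j)=(1-\delta_t(j)+\bar\delta_t)/n$, and set $e_t(j)=\ind\{j_t=j\}-p_t(j)$.
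\STATE Set $\xi_t(j)=\xi_{t-1}(j)+v_t(j)\big(e_t(j)-b_t(j)/n\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $n$ be large, and let $T\ge n\log^6n$ be a multiple of $2^J$. Against every adaptive adversary, Algorithm~\ref{alg:rule} achieves $\Envy_T\le800\sqrt{\tau m\ell}$ with probability at least $1-2/n$. Consequently, for every $T\ge n\log^6n$,
\[
V(n,T)\lesssim\frac{\sqrt{T\log n/n}}{(\log\log n)^{1/8}}.
\]
\end{theorem}

\begin{corollary}[Minimax envy]
For large $n$ and $T\ge n\log^6n$,
\[
V(n,T)=\sqrt{T\log n/n}\,\big/\,(\log\log n)^{\Theta(1)}.
\]
\end{corollary}

When all values equal $1$, envy is the gap between the largest and smallest bundle sizes. Under uniformly random allocation this gap is $\Omega(\sqrt{m\log n})$ with high probability~\citep{raab1998}. Random allocation is therefore suboptimal by an unbounded factor.

\paragraph{Proof Overview.}
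Fix two agents with value sequences $X$ and $Y$. The effect of $H$ on their envy is a sum over pairs of times $s<t$. Hilbert's inequality bounds its antisymmetric part. Its symmetric part lowers the envy in proportion to $\sum_{s<t}(X_sY_t-X_tY_s)^2/(t-s)$. A failure of proportionality on short blocks is counted in this sum at each of $J$ dyadic scales, but it contributes to the variance only once. This surplus of order $J\asymp\log\log n$ is the source of the improvement.

\section{Conclusion}
We determined the minimax envy against adaptive adversaries up to the exponent of a $\log\log n$ factor, and showed that this exponent is positive. Residual feedback, repeated along a refining test, forces almost all of the envy of random allocation. The changes of valuation needed to repeat it allow the allocator to save a power of $\log\log n$. We have not determined the exact power, and our two main bounds do not cover $T<n\log^6n$. They are asymptotic statements, with no attempt to optimize constants.

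\appendix
\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}
If $m<4$, a single item of value $1$ to everyone gives envy $1\ge\sqrt m/16$. So assume $m\ge4$, which gives $r\ge1$. Use~\eqref{eq:feedback} until the first time $t$ at which $\rho:=\max_i|S_t(i)|\ge r$. These values lie in $[1/4,3/4]$ and sum to $n/2$.

If there is no such $t\le T$, then~\eqref{eq:identity} gives
\[
\Envy_T\ge A_T\ge\frac\lambda2\Big(\frac m2-r^2\Big)=\frac{\sqrt m}{16}.
\]
Otherwise $r\le\rho\le r+1\le2r$. Summing increments gives the column and row averages
\begin{align*}
\frac1n\sum_iE_t(i,k)&=\frac{S_t(k)}2+A_t\ge\frac{S_t(k)}2-\frac{\lambda\rho^2}2,\\
\frac1n\sum_kE_t(i,k)&=-\sum_{s\le t}\Big(\frac12+\lambda S_{s-1}(i)\Big)\big(S_s(i)-S_{s-1}(i)\big)\ge-\frac{S_t(i)}2-\frac{\lambda\rho^2}2.
\end{align*}
The first inequality uses~\eqref{eq:identity}, and the second uses $2a(b-a)\le b^2-a^2$. Some surplus equals $\pm\rho$, so $\Envy_t\ge\rho(1-\lambda\rho)/2\ge r/4=\sqrt m/8$. Remark~\ref{rmk:reductions} finishes the proof. \qed

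\subsection{Proof of Theorem~\ref{thm:multi}}\label{app:multi}
We first analyze the kernel, then a single round, and then a phase. For $g\in L^2$ write $\hat g=\EE[\omega g(\omega)]\in\RR^d$. Every coordinate of $\hat\phi$ equals $(2\pi d)^{-1/2}$. Let $\Pi_s$ be the projection of $\RR^d$ onto its first $s$ coordinates.

\begin{lemma}[Truncation residuals]\label{lem:matrix}
We have $\|\Gamma\|\le1$. Let $d/2\le s<d$, and let $z$ be the unique solution of $z=\Pi_s(\gamma\hat\phi+(1-\gamma)\Gamma z)$. Then
\[
\big(\gamma\hat\phi+(1-\gamma)\Gamma z\big)_{s+1}\ge\gamma/10.
\]
\end{lemma}

\begin{proof}
We have $M_{ab}=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\beta(t-\pi)}e^{-\mathrm i(a-b)t}\,dt$, so $M$ is a compression of multiplication by $e^{\mathrm i\beta(t-\pi)}$. Let $\rho=\cos\pi\beta=\sin(\pi/L)\ge2/L$. For $|\psi|\le\pi\beta$,
\[
|1-\rho e^{\mathrm i\psi}|^2=1-2\rho\cos\psi+\rho^2\le1-\rho^2 .
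\]
Thus $\|I-\rho M\|\le1-\rho^2/2\le1-\gamma$. This proves $\|\Gamma\|\le1$, and $z$ exists and is unique by contraction.

Consider the rational function
\[
R(x)=\frac\gamma{\sqrt{2\pi d}}-\rho\sum_{b=1}^s\frac{z_b\sin\pi\beta}{\pi(\beta-x+b)} .
\]
For $a\in[d]$, its value $R(a)$ is coordinate $a$ of $\gamma\hat\phi+(1-\gamma)\Gamma z-z$. So $R$ vanishes at $1,\dots,s$, and $R(s+1)$ is the quantity to be bounded. The product $R(x)\prod_{b\le s}(x-b-\beta)$ is a polynomial of degree $s$ with leading coefficient $\gamma/\sqrt{2\pi d}$, and we know all its roots. Therefore
\[
R(s+1)=\frac\gamma{\sqrt{2\pi d}}\prod_{k=1}^s\frac k{k-\beta}\ge\frac{\gamma s^\beta}{\sqrt{2\pi d}}\ge\frac\gamma{2e\sqrt\pi}\ge\frac\gamma{10}.
\]
Here we used $k/(k-\beta)\ge e^{\beta/k}$ and $d^\beta=\sqrt d/e$.
\end{proof}

\begin{lemma}[Many good cells]\label{lem:slope}
Let $d/2\le s<d$. Then $|\chi_s|\le1$ and $P_s\chi_s=0$. Every slope lies in $[-1/2,1/2]$, and at least a $\zeta$ fraction of the level-$s$ cells are good.
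\end{lemma}

\begin{proof}
Each interval has measure $1/q$, so Jensen's inequality gives $e^{t\bar\omega_a}\le qe^{t^2/2}$ for all real $t$. Hence $|\chi_s|\le1$. Independence of the coordinates gives $P_s\chi_s=0$. The bound on the slopes then follows from $|w_s-1|\le1/2$.

Let $\sigma^2=\EE(\omega_1-\bar\omega_1)^2$. By Cauchy--Schwarz and $\EE\omega_1^4=3$, the two unbounded intervals contribute at most $\sqrt{6/q}$ to $\sigma^2$. The other intervals have total length at most $2\sqrt{2\log q}$, so they contribute at most $8(\log q)/q$. Thus $\sigma=O(L^{-17/4})$, and $\sigma\le\gamma^2/60$ for large $n$.

Let $u=P_sw_s$. The vector $\hat u$ is supported on the first $s$ coordinates. For a unit vector $h$ with that support,
\[
|h\cdot(\hat u-\hat w_s)|=\Big|\EE\Big[w_s\sum_{a\le s}h_a(\bar\omega_a-\omega_a)\Big]\Big|\le\frac{3\sigma}2 .
\]
So $|\hat u-\Pi_s\hat w_s|\le3\sigma/2$. Also $\widehat{Kg}=\EE[\omega'g(\omega)]=\Gamma\hat g$, which gives $\hat w_s=\gamma\hat\phi+(1-\gamma)\Gamma\hat u$. Comparing with the vector $z$ of Lemma~\ref{lem:matrix}, we obtain
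\[
|\hat u-z|\le(1-\gamma)|\hat u-z|+\frac{3\sigma}2,\qquad\text{so}\qquad|\hat u-z|\le\frac{3\sigma}{2\gamma}.
\]
It follows that
\[
\EE[\bar\omega_{s+1}w_s]\ge(\hat w_s)_{s+1}-\frac{3\sigma}2\ge\frac\gamma{10}-\frac{3\sigma}\gamma\ge\frac\gamma{20}.
\]
The average slope is therefore at least $\zeta$. If a fraction $g$ of the cells are good, that average is at most $g/2+\zeta/2$. Hence $g\ge\zeta$.
\end{proof}

\begin{lemma}[Cancellation]\label{lem:stationary}
For every profile $f$, the system~\eqref{eq:stationary} has a unique solution, and $\frac23y^f$ has entries in $[1/3,1]$. Suppose an item with these values goes to an active agent $j$, and let $\Delta$ be the change in the envy matrix. Every profile $f'$ that agrees with $f$ on $O(j)$ satisfies
\[
Z(f',\Delta)=\frac1{3N}\ip{w_j^f}{f'_j-f_j}.
\]
In particular $Z(f,\Delta)=0$. An item given to an idle agent changes no score.
\end{lemma}

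\begin{proof}
The numbers $\ip{Kf_i}{f_j}/N$, for $i\in O(j)$, are nonnegative and sum to $1$. So the map defining $y^f$ is a $(1-\gamma)$-contraction in the maximum norm, and it preserves $[1/2,3/2]^{2N}$. This proves the first claim. The group averages of $y^f$ satisfy $\bar y_a=\gamma+(1-\gamma)\bar y_{1-a}$, so both equal $1$. Hence
\[
Z(f',\Delta)=\frac1{3N}\Big(\frac1N\sum_{i\in O(j)}y^f(i)W_{f'}(i,j)-y^f(j)\Big)=\frac1{3N}\big(\ip{w_j^f}{f'_j}-\ip{w_j^f}{f_j}\big).
\]
The last claim holds because scores involve only envy between active agents.
\end{proof}

\begin{lemma}[Gain of a phase]\label{lem:phase}
Suppose that $B\le\gamma\zeta\mu/48$. Consider a phase that starts with score $Z_0\ge0$ and is completed while the envy stays below $B$. The integral profile chosen at its end has score at least $Z_0+\gamma\zeta^3\sqrt\mu/7000$.
\end{lemma}

\begin{proof}
Let $f$ be the integral level-$s$ profile at the start of the phase.

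\emph{Step 1: the slopes are stable.}
Substitution in~\eqref{eq:stationary} shows that $y^f(j)=\ip{w_s}{f_j}$ and $w_j^f=w_s$. Let $D=\|y^{f^x}-y^f\|_\infty$. Partners have the same $y^f$ and opposite tilts, so $\sum_{i\in G_a}y^f(i)(f_i^x-f_i)=0$. This gives $\|w_j^{f^x}-w_s\|_\infty\le(1-\gamma)D$. Now
\[
y^{f^x}(j)-y^f(j)=\ip{w_j^{f^x}-w_s}{f_j^x}+\ip{w_s}{f_j^x-f_j},
\]
and the last term is at most $\eta/2$ in absolute value by Lemma~\ref{lem:slope}. Thus $D\le(1-\gamma)D+\eta/2$, that is, $D\le\zeta/4$. For every paired agent $j$ and every $x$, we conclude that
\begin{align}\label{eq:stable}
\ip{w_j^{f^x}}{\chi_sf_j}\ge\zeta/4.
\end{align}

\emph{Step 2: the potential grows.}
By Lemma~\ref{lem:stationary}, an item does not change $\Phi$ at the current $x$. So $\Phi$ never decreases, and it is at least $Z_0$ after the first update.

Suppose the recipient $j$ belongs to an unfrozen pair $p$, so that $|x_p|<\eta/2$. Before the item arrives, $\Phi$ is a quadratic function of coordinate $p$ with leading coefficient $-\kappa/N$, and $x_p$ is its vertex. Move this coordinate by $h=\zeta/(24\kappa)\le\eta/2$, in the direction that adds $h\chi_sf_j$ to $f_j^x$. The new point is feasible. By Lemma~\ref{lem:stationary} and~\eqref{eq:stable}, the maximum of $\Phi$ grows by at least
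\begin{align}\label{eq:gain}
\frac{\zeta h}{12N}-\frac{\kappa h^2}N=\frac{\zeta^2}{576\kappa N}.
\end{align}

\emph{Step 3: many frozen pairs.}
Let $E^0$ and $E^1$ be the envy matrices at the start and the end of the phase. If at least $\zeta N/4$ pairs are frozen at the end, then
\[
Z(f^x,E^1)=\Phi(x,E^1)+\frac\kappa N\sum_px_p^2\ge Z_0+\frac{\kappa\zeta\eta^2}{16}=Z_0+\frac{\gamma\zeta^3\sqrt\mu}{64}.
\]

\emph{Step 4: few frozen pairs.}
Otherwise the active agents received $2N\mu$ items in the phase. Let $c_i$ be the number that agent $i$ received, and assume by symmetry that $\sum_{k\in G_1}c_k\ge N\mu$. By Lemma~\ref{lem:slope}, at least $\zeta N$ agents of $G_0$ are paired. So the set $Q\subseteq G_0$ of agents whose pair never froze has $|Q|\ge\zeta N/2$.

Active values lie in $[1/3,1]$, so for active $i$ and $k$,
\[
c_k/3-c_i\le E^1(i,k)-E^0(i,k)\le B-E^0(i,k).
\]
The numbers $B-E^0(i,k)$ are nonnegative, and $W_f\ge\gamma/2$. Hence their sum over $Q\times G_1$ is at most $(2/\gamma)\cdot2N^2(B-Z_0)\le4N^2B/\gamma$. Summing the last display over $Q\times G_1$ and dividing by $N$ gives
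\[
\sum_{i\in Q}c_i\ge\frac{|Q|\mu}3-\frac{4NB}\gamma\ge\frac{\zeta N\mu}{12}.
\]
Each of these items earned~\eqref{eq:gain}. Therefore $Z(f^x,E^1)\ge\Phi(x,E^1)\ge Z_0+\gamma\zeta^3\sqrt\mu/6912$.

\emph{Step 5: rounding.}
The level-$(s+1)$ densities of one group correspond to nonnegative agent-by-cell matrices with row sums $1$ and integer column sums $N/q^{s+1}$. This transportation polytope has integral vertices. Since the score is affine in each group, we can make first $G_0$ and then $G_1$ integral without decreasing it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Since $m\ge\log^6n$, we have $d\le\sqrt\mu$, and so $B\le\gamma\zeta\mu/48$. Suppose that the envy is below $B$ at all times $t\le T$.

Up to the end of the last phase, the active agents hold at most $dN\mu$ items, so one of them holds at most $d\mu/2$. Her values lie in $[1/3,1]$ and her envy is below $B$. Hence every agent, active or idle, holds fewer than $3(d\mu/2+B)\le3d\mu$ items. Fewer than $3nd\mu\le T$ rounds have then been played, so all phases finish within the horizon.

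Applying Lemma~\ref{lem:phase} to the $d/2$ phases in turn gives a final score of at least $B$. This contradicts the assumption, so the envy does reach $B$. Finally,
\[
B\gtrsim\gamma\zeta^3\sqrt{md}\gtrsim\frac{\sqrt{m\log n}}{(\log\log n)^8(\log\log\log n)^2}\gtrsim\frac{\sqrt{m\log n}}{(\log\log n)^9}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Split $[T]$ into $2^J$ consecutive blocks of equal length. Let $\mathcal R$ be the set of sequences that are constant on each block and take values in $\tau\mathbb Z\cap[0,\tau^{-2}]$. Since $2^J\le\ell^{1/4}$, we have $|\mathcal R|\le(1+J)^{2^J}\le n$ for large $n$. We use Hilbert's inequality~\citep{hardy1952}: all real vectors $a,a'$ satisfy
\[
\Big|\sum_{s\ne t}\frac{a_ta'_s}{t-s}\Big|\le\pi|a|\,|a'|.
\]

\begin{lemma}[Drift pays for variance]\label{lem:drift}
Let $X,Y\in[0,1]^T$, and put $F=\sum_tX_t(H_t(Y)-H_t(X))$. There is $R\in\mathcal R$ such that
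\[
\sum_t(X_t-R_tY_t)^2\le32\tau(F+8T).
\]
\end{lemma}

\begin{proof}
Write $x=\tilde X$ and $y=\tilde Y$, and define
\[
c_{st}=x_sy_t-x_ty_s,\qquad D=\sum_{s<t}\frac{c_{st}^2}{t-s},\qquad U=\sum_t\frac{x_t}{y_t}.
\]

\emph{Step 1: a lower bound on $F$.}
Let $G(t,s)=x_t\sqrt{y_s/y_t}-\sqrt{x_sx_t}$. Its symmetric part satisfies
\[
G(t,s)+G(s,t)=\frac{(\sqrt{x_ty_s}-\sqrt{x_sy_t})^2}{\sqrt{y_sy_t}}\ge\frac{c_{st}^2}4.
\]
For its antisymmetric part, apply Hilbert's inequality with $a_t=x_t/\sqrt{y_t}$ and $a'_s=\sqrt{y_s}$:
\[
\sum_{s<t}\frac{G(t,s)-G(s,t)}{t-s}=\sum_{s\ne t}\frac{a_ta'_s}{t-s}\ge-\pi\sqrt{UT}\ge-2(U+T).
\]
Averaging the two bounds gives $\sum_{s<t}G(t,s)/(t-s)\ge D/8-U-T$. By~\eqref{eq:H},
\[
\sum_tx_t\big(H_t(Y)-H_t(X)\big)=2U-2T+\sum_{s<t}\frac{G(t,s)}{t-s}\ge\frac D8+U-3T.
\]
Replacing the factor $x_t$ by $X_t$ costs at most $\epsilon H_t(Y)\le3$ per round. Hence
\begin{align}\label{eq:F}
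F\ge D/8+U-6T.
\end{align}

\emph{Step 2: choosing a scale.}
For $l\in[J]$, split $[T]$ into $2^l$ consecutive equal blocks $I$, and let
\[
D_l=\sum_I\frac1{|I|}\sum_{s<t,\ s,t\in I}c_{st}^2 .
\]
Two times $s<t$ share a block only if its length exceeds $t-s$. The reciprocals of such lengths sum to at most $2/(t-s)$. So $\sum_lD_l\le2D$, and we may fix $l$ with $D_l\le2D/J=2\tau^4D$.

\emph{Step 3: fitting each block.}
If $\sum_Iy_t^2\ge\tau^3|I|$, take $\rho_I=\sum_Ix_ty_t/\sum_Iy_t^2\in[0,\tau^{-3/2}]$. Lagrange's identity gives
\[
\sum_I(x_t-\rho_Iy_t)^2=\frac{\sum_{s<t,\ s,t\in I}c_{st}^2}{\sum_Iy_t^2}\le\frac1{\tau^3|I|}\sum_{s<t,\ s,t\in I}c_{st}^2.
\]
Otherwise take $\rho_I=0$. Considering the cases $y_t\le\tau$ and $y_t>\tau$ shows that $x_t^2\le\tau x_t/y_t+y_t^2/\tau^2$. So in this case $\sum_Ix_t^2\le\tau\sum_Ix_t/y_t+\tau|I|$. Summing over the blocks and using~\eqref{eq:F},
\[
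\sum_I\sum_{t\in I}(x_t-\rho_Iy_t)^2\le\tau(2D+U+T)\le16\tau(F+7T).
\]
Round each $\rho_I$ down to a multiple of $\tau$ to obtain $R\in\mathcal R$. For large $n$, the numbers $X_t-R_tY_t$ and $x_t-\rho_Iy_t$ differ by at most $\tau+\epsilon(1+\tau^{-2})\le2\tau$. Thus
\[
\sum_t(X_t-R_tY_t)^2\le32\tau(F+7T)+8\tau^2T\le32\tau(F+8T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\nu=\sqrt{\ell/(\tau m)}$, so that $\alpha=96\nu\tau$. Since $m\ge\ell^6$ and $\log T=\ell+\log m$, for large $n$ we have
\[
3\alpha/\epsilon\le1/4,\qquad|b_t(j)|\le7\ell/\sqrt m\le1/4,\qquad\nu\tau^{-2}\le1.
\]
Hence $|\delta_t(j)|\le1/2$, and $p_t$ is a probability vector with entries at most $2/n$.

\emph{Step 1: concentration.}
Let $a_t\in[-1,1]$ be determined before $j_t$ is drawn. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\big(\sum_{s\le t}(a_se_s(j)-2a_s^2/n)\big)$ is a supermartingale. By the maximal inequality, with probability at least $1-n^{-4}$,
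\begin{align}\label{eq:conc}
\sum_{s\le t}a_se_s(j)\le\frac2n\sum_{s\le t}a_s^2+4\ell\qquad\text{for all }t\le T.
\end{align}
For each $j$, apply this to $a_t=1$, to $a_t=b_t(j)/4$, and to $a_t=\nu(v_t(i)-R_tv_t(j))$ for every $i\in[n]$ and $R\in\mathcal R$. There are at most $n^3+2n$ cases, so all of them hold with probability at least $1-2/n$. We work on this event.

\emph{Step 2: the residuals.}
Fix $j$ and omit it from the notation. The choice $a_t=1$ shows that $j$ receives at most $4m+4\ell$ items. Since $p_t+b_t/n\in[0,2/n]$, we get
\[
\sum_t(e_t-b_t/n)^2\le4m+4\ell+4m/n\le6m.
\]
Suppose that $|\xi_s|\le7\sqrt m$ for all $s<t$. Then $b_s=\theta v_s\xi_{s-1}$ for $s\le t$. Expanding $\xi_t^2$ and applying~\eqref{eq:conc} with $a_s=b_s/4$ yields
\[
\theta\xi_t^2+\frac2n\sum_{s\le t}b_s^2\le2\sum_{s\le t}b_se_s+6\theta m\le\frac1n\sum_{s\le t}b_s^2+38\ell.
\]
In particular $\xi_t^2\le38m$. By induction on $t$,
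\begin{align}\label{eq:residual}
\max_{t\le T}|\xi_t(j)|\le7\sqrt m,\qquad\frac1n\sum_tb_t(j)^2\le38\ell\qquad\text{for every }j.
\end{align}

\emph{Step 3: the envy.}
Fix $i,k$, and put $X_t=v_t(i)$ and $Y_t=v_t(k)$. Take $F$ and $R$ from Lemma~\ref{lem:drift}, and let $g_t=X_t-R_tY_t$. The term $\bar\delta_t$ cancels in $p_t(k)-p_t(i)$, so
\[
E_T(i,k)=-\frac{\alpha F}n-\xi_T(i)+\sum_tR_t\big(\xi_t(k)-\xi_{t-1}(k)\big)+\sum_tg_t\Big(e_t(k)-\frac{b_t(k)}n\Big).
\]
By~\eqref{eq:residual} and telescoping within blocks, the two middle terms total at most $21\cdot2^J\tau^{-2}\sqrt m$. For the last term, use~\eqref{eq:conc} with $a_t=\nu g_t$, the inequality $-g_tb_t\le\nu g_t^2+b_t^2/(4\nu)$, and~\eqref{eq:residual}. Together with Lemma~\ref{lem:drift}, these bound it by
\[
\frac{3\nu}n\sum_tg_t^2+\frac{14\ell}\nu\le\frac{\alpha(F+8T)}n+\frac{14\ell}\nu .
\]
The terms in $F$ cancel. For large $n$ we are left with
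\[
E_T(i,k)\le782\sqrt{\tau m\ell}+21\,\ell^{1/4}\sqrt{Jm}\le800\sqrt{\tau m\ell}.
\]
This proves the first claim. For general $T$, round $T$ up to a multiple of $2^J$, which at most doubles it, and apply Remark~\ref{rmk:reductions}. Since $\sqrt\tau=J^{-1/8}\lesssim(\log\log n)^{-1/8}$, the bound on $V(n,T)$ follows.
\end{proof}

\end{document}
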